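# Learning Reversible and Substitutable Languages in a Union

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner is given the sentences of several languages, mixed together and unlabelled. It may be asked to name the union, or to name the languages which form it. We study both tasks for two central classes of grammatical inference, the $k$-reversible languages and the $k,l$-substitutable context-free languages. These classes have infinite elasticity, so Wright's theorem on unions does not apply to them. We show that, for every fixed $n$, a learner can nevertheless decompose any union of $n$ such languages in the limit. We then show that the union itself is identifiable from positive data in polynomial time, from a characteristic sample of size polynomial in the size and thickness of a grammar for it. Finally, we show that the components cannot be found in polynomial time unless P = NP, already for two languages over two letters. Thus, for these classes, learning a mixture and discerning its components are both possible, but only the first is possible in polynomial time.

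*Key words:* Unions of languages, inductive inference, distributional learning, test sets

## 1 Introduction

In Gold's model [Gol67], a machine reads an enumeration of an unknown language and conjectures grammars as it goes. It succeeds if its conjectures settle on a correct grammar. Since it is never told that a word lies outside the language, its main difficulty is to avoid conjecturing too much.

This difficulty grows when the data come from several languages at once. Jain, Ng and Tay [JNT07] separated two goals for such a learner: identifying the union, and *discerning* its components. They were motivated by children who grow up hearing more than one language, and hoped for mechanisms which take such mixtures apart. They proved that each further language in the mixture can destroy learnability, and that discerning is in general the harder goal. Their natural examples were geometric. We ask what happens for the grammar classes which are used to model the acquisition of syntax from positive data.

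Two basic classes of this kind are Angluin's $k$-reversible languages [Ang82] and the substitutable context-free languages of Clark and Eyraud [CE07], with Yoshinaka's $k,l$-substitutable extension [Yos08]. Their learners rely on one inference: phrases which are interchangeable in one context are interchangeable in all. On mixed input this inference is wrong. For example, $\{\mathtt a^i\mathtt c\mathtt b^i\mid i\ge0\}$ and $\{\mathtt a^i\mathtt c\mathtt b^{2i}\mid i\ge0\}$ are substitutable, but from $\mathtt c$, $\mathtt{acb}$ and $\mathtt{acbb}$ one would infer $\mathtt{aacbbb}$.

Earlier positive results on unions do not cover these classes. Wright's theorem [Wri89, MSW91] needs finite elasticity, and the theorem of Shinohara and Arimura [SA00] needs finite thickness. Efficient algorithms are known for certain unions of pattern languages [ASO94], and for unions of strictly $k$-testable languages [LHV19], of which there are only finitely many for a given $k$ and alphabet. We know of no earlier identification result for arbitrary unions of even two reversible, or two substitutable, languages.

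We first show that every context-free language has a small *test set*: a union of $n$ substitutable languages contains the language as soon as it contains this set (Theorem 14). The same holds for regular languages and unions of reversible languages. It follows that both classes are weakly discerningly identifiable for every $n$ (Theorem 15). Non-uniqueness of the decomposition is then the only obstacle to discerning identification (Corollary 16).

Our main result is that the union can be learned efficiently (Theorem 17). For each fixed $n$ we obtain the type of guarantee previously known for one language: polynomial time, a polynomial characteristic sample, and no overgeneralization at any stage. The components may overlap arbitrarily. The degree of our polynomials is doubly exponential in $n$, and we make no claim of practicality.

Finally, we show that finding the components is NP-hard for $n=2$, and in the substitutable case for every $n\ge2$ over a large enough fixed alphabet (Theorem 24). The distinction drawn in [JNT07] thus appears in the standard grammar classes as a gap in computational complexity.

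## 2 Notation and Preliminaries

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$ and integers $k,l\ge0$ and $n\ge1$. All polynomials and implied constants may depend on these. Put
$$t=2^n,\qquad b=2\cdot4^t.$$

The empty word is $\lambda$. For a language $L$, $L^{\le r}$ is the set of its words of length at most $r$. For a finite set $S$ of words, $\|S\|=\sum_{w\in S}(|w|+1)$. Words are ordered by length and then lexicographically. Factors of a word may be empty.

A *context* is an expression $c=u\square v$, whose *sides* are the words $u$ and $v$. We write $c[x]=uxv$, $c[X]=\{c[x]\mid x\in X\}$ and $|c|=|uv|$. Contexts compose by $cd[x]=c[d[x]]$.

Nonempty words $x,y$ have the same *type*, written $x\approx y$, if either $x=y$, or both have length at least $k+l$ and they agree in their first $k$ and last $l$ letters. There are finitely many types, and $\approx$ is compatible with concatenation. We consider the implication
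$$c[x],\ c[y],\ d[x]\in K\ \Longrightarrow\ d[y]\in K. \tag{1}$$

**Definition 1**

(a) [CE07, Yos08] $SUB_{k,l}$ is the class of context-free languages $K$ which satisfy (1) for all contexts $c,d$ and all nonempty $x\approx y$.

(b) [Ang82] $REV_k$ is the class of regular languages $K$ which satisfy (1) for all contexts $c,d$ of the form $u\square$ and all words $x,y$ with a common prefix of length $k$.

Part (b) is Angluin's characterization of the $k$-reversible languages. We treat the two classes together.

- In the *two-sided setting*, all contexts are allowed, and $\mathcal C=SUB_{k,l}$.
- In the *one-sided setting*, $l=0$, only contexts $u\square$ are allowed, and $\mathcal C=REV_k$.

Unless stated otherwise, every result holds in both settings, and "context" means "allowed context".

**Definition 2** A language $K$ is *substitutive* if (1) holds for all contexts $c,d$ and all nonempty $x\approx y$. $\mathcal U_n$ is the class of unions of $n$ substitutive languages.

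The empty language and all members of $\mathcal C$ are substitutive. A substitutive language need not be context-free.

A *grammar* $G$ has a set of start symbols and rules of the forms $A\to x$ (with $x$ a nonempty word), $A\to q[B]$ (with $q$ a context), and, in the two-sided setting only, $A\to BC$. A separate flag says whether $\lambda\in L(G)$. Thus grammars generate the context-free languages in one setting and the regular languages in the other. A grammar is *normal* if all its rules have the forms $A\to a$, $A\to aB$ or $A\to BC$, with $a\in\Sigma$. Every grammar can be effectively normalized.

$L(G,A)$ is the set of words derived from $A$. The grammar is *typed* if each $L(G,A)$ lies within one type. The *size* $|G|$ is the number of symbols in the rules. The *thickness* $\tau(G)$ is the maximum, over useful nonterminals $A$, of the length of a shortest word in $L(G,A)$. For a normal one-sided grammar, $\tau(G)\le|G|$.

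The nodes of a derivation tree are its rule applications, labelled by their left-hand sides. Its *height* is the largest number of nodes on a path from the root. A *parse* is a derivation tree whose root is labelled by a start symbol.

The following fact is known; compare [Yos08, Kur].

**Lemma 3** *Each normal grammar $G$ can be effectively converted into an equivalent typed normal grammar of size $O(|G|)$ and thickness $O(|G|\tau(G))$.*

**Proof.** Split each nonterminal according to the type of the word derived, and discard useless nonterminals. To bound the thickness, let $x$ be a shortest word of a given type in $L(G,A)$. We may assume $|x|\ge k+l$. In a derivation tree of $x$, mark the first $k$ and last $l$ letters, and all nodes above them.

By minimality, an unmarked node has a yield of length at most $\tau(G)$. Also, no two marked nodes have both the same label and the same set of marked letters below them, since the part between them could be cut out. These sets form a laminar family with at most $2(k+l)$ members. So there are $O(|G|)$ marked nodes, and $|x|=O(|G|\tau(G))$. ∎

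## 3 Identification of Unions of Languages

A *text* for $L$ is an infinite sequence of words and pause symbols in which exactly the words of $L$ occur. A *learner* is a computable map from finite sequences to conjectures. It *converges* on a text if its conjectures on the initial segments are eventually constant. For a class $\mathcal L$, let $\mathcal L^n$ be the class of unions of at most $n$ members of $\mathcal L$.

**Definition 4** [JNT07]

(a) $\mathcal L\in\mathbf U^n\mathbf{TxtEx}$ if some learner, on every text for every $L\in\mathcal L^n$, converges to an index for $L$. The criterion $\mathbf U^*\mathbf{TxtEx}$ allows all finite unions.

(b) $\mathcal L\in\mathbf{WDU}^n\mathbf{TxtEx}$ if some learner, on every text for every $L\in\mathcal L^n$, converges to a set of at most $n$ indices, for distinct members of $\mathcal L$ whose union is $L$.

(c) $\mathcal L\in\mathbf{DU}^n\mathbf{TxtEx}$ if some learner, for every $\mathcal L'\subseteq\mathcal L$ with at most $n$ members and every text for $\bigcup\mathcal L'$, converges to a set consisting of one index for each member of $\mathcal L'$.

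(d) $\mathcal L^n$ is *uniquely definable from* $\mathcal L$ if distinct subclasses of $\mathcal L$ with at most $n$ members have distinct unions.

**Definition 5** [Wri89, MSW91] $\mathcal L$ has *infinite elasticity* if there are words $w_1,w_2,\ldots$ and languages $K_1,K_2,\ldots\in\mathcal L$ such that, for each $j$, $K_j$ contains $w_1,\ldots,w_{j-1}$ but not $w_j$. Otherwise it has *finite elasticity*.

**Theorem 6** [Wri89] *A uniformly recursive family with finite elasticity is in $\mathbf U^n\mathbf{TxtEx}$ for every $n$.*

The next proposition shows that this theorem does not apply here, and that a bound on the number of languages is needed.

**Proposition 7** *$\mathcal C$ has infinite elasticity, and $\mathcal C\notin\mathbf U^*\mathbf{TxtEx}$.*

**Proof.** Let $w_i=0^i10^i10^i$ for $i\ge1$, and let $K$ be a finite set of such words. Suppose $c[x]=w_i$ and $c[y]=w_j$ with $i\ne j$. Neither side of $c$ contains a $1$, so $x$ contains $10^i1$. Hence $d[x]\in K$ forces $d=c$. Thus $K$ satisfies (1) without restriction, and $K\in\mathcal C$. The sets $\{w_1,\ldots,w_{j-1}\}$ witness infinite elasticity.

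Next, $\mathcal C$ contains $\Sigma^*$ and all singletons. No learner identifies all finite languages together with an infinite one [Gol67]. ∎

For efficiency we use characteristic samples [Hig97], measured in terms of size and thickness as in [Yos08].

**Definition 8** Let $H$ map finite sets of words to grammars. A finite set $C\subseteq L$ is a *characteristic sample* of $L$ for $H$ if $L(H(S))=L$ for every finite $S$ with $C\subseteq S\subseteq L$.

## 4 Test Sets for Unions

In this section $L=K_1\cup\cdots\cup K_n$, where each $K_s$ is substitutive. For a set $X$ of words, let
$$Con(X)=\{c\mid c[X]\subseteq L\}.$$

Call a nonempty word $x$ *live* for $K_s$ if $c[x]\in K_s$ for some $c$. Write $x\equiv_s y$ if $x\approx y$ and, for all $c$, $c[x]\in K_s\Leftrightarrow c[y]\in K_s$. Contexts preserve $\equiv_s$. By (1), if $x\approx y$ and $c[x],c[y]\in K_s$ for one context $c$, then $x\equiv_s y$.

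### 4.1 An Inference Which Is Valid for Mixtures

The next two lemmas use the fact that a product of $n$ differences expands into $2^n$ terms. Dimension arguments of this kind are known for coverings by equivalence relations [Alo86]. The same product is used for unions of cosets in [Sam26], and Lemma 9 is essentially the Helly lemma of that paper.

**Lemma 9** *Every nonempty set $X$ of words of one type has a nonempty subset $X_0$ with at most $t$ elements such that $Con(X_0)=Con(X)$.*

**Proof.** For each $s$, number the $\equiv_s$-classes of live words of this type by distinct positive integers. Let $\beta_s(x)$ be the number of the class of $x$, or $-1$ if $x$ is not live. The words $x$ of this type with $c[x]\in K_s$ form at most one class. Let $\alpha_s(c)$ be its number, or $0$ if there is none. Then
$$c[x]\in L\iff\prod_{s=1}^n(\alpha_s(c)-\beta_s(x))=0.$$
For fixed $c$, the product is a linear form in the nonzero vector $\big(\prod_{s\in I}\beta_s(x)\big)_{I\subseteq\{1,\ldots,n\}}\in\mathbb Q^t$. Choose $X_0$ so that its vectors form a basis for the span of the vectors of $X$. ∎

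**Definition 10** A *ladder* for a word $w$ consists of contexts $c,p_1,\ldots,p_t,q_1,\ldots,q_t$ and a nonempty word $z$ with the following properties. Writing $z_i=p_{i+1}\cdots p_t[z]$ for $0\le i\le t$,
$$w=c[z_0]\qquad\text{and}\qquad q_i[z_i]\approx z_{i-1}\quad(1\le i\le t).$$
For $0\le i\le j\le t$ put
$$w_{ij}=c\,p_1\cdots p_i\,q_{i+1}\cdots q_j[z_j].$$
The words $w_{ij}$ with $i<j$ are the *variants* of the ladder.

So a variant replaces a block of consecutive $p$'s by the corresponding $q$'s, and $w_{ii}=w$ for all $i$. The following lemma takes the place of (1) for mixed input.

**Lemma 11** *If all variants of a ladder for $w$ belong to $L$, then $w\in L$.*

**Proof.** Fix $s$, and write $\langle x\rangle$ for the $\equiv_s$-class of $x$. Form a directed graph whose vertices are the pairs $(h,\langle x\rangle)$ with $0\le h\le t$, $x\approx z_h$ and $x$ live. For $h\ge1$, draw an edge from $(h,\langle x\rangle)$ to $(h-1,\langle q_h[x]\rangle)$ whenever $q_h[x]$ is live.

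At most one edge leaves each vertex. At most one edge enters each vertex as well. Indeed, if $q_h[x]\equiv_s q_h[y]$ and $d[q_h[x]]\in K_s$, then $x$ and $y$ share the context $dq_h$, so $x\equiv_s y$. The graph is therefore a disjoint union of directed paths. Number these by distinct positive integers.

Let $\beta_s(j)$ be the number of the path through $(j,\langle z_j\rangle)$, or $-1$ if $z_j$ is not live. The words $x\approx z_i$ with $cp_1\cdots p_i[x]\in K_s$ form at most one class. Let $\alpha_s(i)$ be the number of the path through $(i,\langle x\rangle)$ for such an $x$, or $0$ if there is none. We claim that, for $i\le j$,
$$w_{ij}\in K_s\iff\alpha_s(i)=\beta_s(j). \tag{2}$$

If $w_{ij}\in K_s$, then all the words $q_{h+1}\cdots q_j[z_j]$ with $i\le h\le j$ are live. Their classes give a path between the two vertices in question. Conversely, suppose the two vertices lie on one path. The vertex of this path at level $i$ is $(i,\langle q_{i+1}\cdots q_j[z_j]\rangle)$, so $w_{ij}\in K_s$ by the definition of $\alpha_s(i)$. This proves (2).

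Now consider the matrix of order $t+1$ with entries
$$M_{ij}=\prod_{s=1}^n(\alpha_s(i)-\beta_s(j)),\qquad 0\le i,j\le t.$$
Expanding the product writes $M$ as a sum of $t$ matrices of rank at most one, so $M$ is singular. By (2) and the hypothesis, $M_{ij}=0$ for $i<j$. A singular triangular matrix has a zero diagonal entry. By (2) again, $w\in K_s$ for some $s$. ∎

**Example 12** The length $2^n$ of a ladder cannot be reduced. Let $k=l=0$ and $K_s=\{0^j\mid j\equiv2^{s-1}\pmod{2^s}\}$. The union contains $0^j$ for $1\le j<2^n$, but not $0^{2^n}$. A ladder with only $2^n-1$ steps, with $c=q_i=\square$, $p_i=0\square$ and $z=0$, would violate the lemma.

Applied to arbitrary residue classes, Lemma 11 gives the theorem of Crittenden and Vanden Eynden [CV70]: $n$ residue classes which cover $1,\ldots,2^n$ cover all positive integers.

### 4.2 Derivations of Bounded Height

Call a grammar *saturated* if, whenever $A\Rightarrow^+p[B]$, it has a rule $A\to q[B]$ for some context $q$. Let $Low(G,A)$ be the set of words having a derivation tree from $A$ of height at most $2t$. Such a tree has fewer than $4^t$ nodes.

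**Lemma 13** *If $G$ is typed and saturated, then $Con(Low(G,A))=Con(L(G,A))$.*

**Proof.** Let $c[Low(G,A)]\subseteq L$. We show that $c[x]\in L$ for the yield $x$ of every derivation tree from $A$, by induction on the number of nodes.

Only trees of height greater than $2t$ need an argument. Take a path $v_0,\ldots,v_{2t}$ from the root, with labels $A_0,\ldots,A_{2t}$. Let $z$ be the yield of $v_{2t}$, and let $p_i$ be the context produced between $v_{2i-2}$ and $v_{2i}$. By saturation there are rules $A_{2i-2}\to q_i[A_{2i}]$. Since $G$ is typed, these data form a ladder for $c[x]$.

Replacing $p_i$ by $q_i$ replaces at least two nodes by one. So all variants belong to $L$ by induction, and Lemma 11 gives $c[x]\in L$. ∎

The next theorem is an analogue for unions of the polynomial test sets for equality of morphisms in [KPR95].

**Theorem 14** *From a typed grammar $G$ one can compute, in time polynomial in $|G|+\tau(G)$, a finite set $Test(G)\subseteq L(G)$ such that, for every $L\in\mathcal U_n$,*
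$$Test(G)\subseteq L\iff L(G)\subseteq L.$$
*The words of $Test(G)$ have length at most $4^t|G|\tau(G)$.*

**Proof.** Discard useless nonterminals. For every pair $A,B$ such that $A\Rightarrow^*q[B]$ for some $q$, add a rule $A\to q[B]$ with $q$ shortest possible. These contexts are found by computing shortest yields and then shortest paths. A shortest path repeats no nonterminal, so $|q|\le|G|\tau(G)$.

The resulting grammar $G^+$ is typed and saturated, and its nonterminals generate the same words as before. Let $Test(G)$ be the union of $Low(G^+,A)$ over the start symbols $A$, together with $\lambda$ if $\lambda\in L(G)$. There are polynomially many trees with fewer than $4^t$ nodes, and each node contributes at most $|G|\tau(G)$ letters. Now apply Lemma 13 with the context $\square$. ∎

## 5 Discerning Identification

Test sets allow a learner to confirm from positive data that a conjecture is not too large. In particular they are tell-tales in the sense of [Ang80].

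**Theorem 15** *For all $k,l\ge0$ and $n\ge1$, the classes $SUB_{k,l}$ and $REV_k$ are in $\mathbf{WDU}^n\mathbf{TxtEx}$. More generally, so is*
$$\mathcal L=\mathcal C\cap\{L(G)\mid G\in\mathcal G\}$$
*for every recursively enumerable set $\mathcal G$ of grammars.*

**Proof.** By Lemma 3 we may assume that the grammars in $\mathcal G$ are typed. Enumerate all tuples of at most $n$ grammars from $\mathcal G$, including the empty tuple. After $e$ items of the text, let $S$ be the set of words seen. The learner selects the first tuple $(G_1,\ldots,G_j)$, among the first $e$ tuples, such that

1. no $L(G_i)$ violates the condition defining $\mathcal C$ on four words of length at most $e$;
2. $S\subseteq\bigcup_iL(G_i)$;
3. $\bigcup_iTest(G_i)\subseteq S$.

It omits each grammar which agrees with an earlier grammar of the tuple on all words of length at most $e$, and outputs indices for the rest. If no tuple qualifies, it outputs the empty set.

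Suppose the text is for $L\in\mathcal L^n$. For a fixed tuple, each condition changes its truth value at most once. In the limit, the first says that every $L(G_i)$ is in $\mathcal L$, and the second that $L\subseteq\bigcup_iL(G_i)$. By Theorem 14, the third says that $\bigcup_iL(G_i)\subseteq L$.

Some tuple satisfies all three, so the selection converges to the first such tuple. Eventually exactly the repeated languages are omitted from it. ∎

**Corollary 16** *A class $\mathcal L$ as in Theorem 15 is in $\mathbf{DU}^n\mathbf{TxtEx}$ iff $\mathcal L^n$ is uniquely definable from $\mathcal L$.*

**Proof.** If two subclasses have the same union, a learner cannot converge to both on one text [JNT07, Proposition 10]. If decompositions are unique, the learner of Theorem 15 finds the right one. ∎

Proposition 35 of [JNT07] characterizes $\mathbf{DU}^n\mathbf{TxtEx}$ for indexed families by two conditions, unique definability and learnability of the unions. For the present classes the second condition always holds.

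## 6 Identification in Polynomial Time

**Theorem 17** *There is an algorithm which, given a finite set $S$ of words, computes a grammar $H(S)$ in time polynomial in $\|S\|$, such that the following hold for every $L\in\mathcal U_n$.*

*(a) If $S\subseteq L$, then $S\subseteq L(H(S))\subseteq L$.*

*(b) If $L=L(G)$ for a normal grammar $G$, then $L$ has a characteristic sample $C$ for $H$ with $\|C\|$ polynomial in $|G|+\tau(G)$.*

In particular this applies to every $L\in\mathcal C^n$, with $G$ the disjoint union of normal grammars for the components. For reversible languages the bound is polynomial in the total size of automata for the components.

The proof has three parts. We first build a grammar with the help of a membership oracle. We then show that an oracle which is correct on short words can be made correct on longer ones. Lastly we obtain the first oracle from the sample, and alternate the two constructions.

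The output grammar generates $\lambda$ iff $\lambda\in S$, and we put $\lambda$ into $C$ if $\lambda\in L$. As Definition 2 involves only nonempty words, we may disregard $\lambda$ from now on.

Fix $L\in\mathcal U_n$. Whenever $G$ is mentioned, it is a typed normal grammar for $L$ without useless nonterminals. Lemma 3 permits this assumption.

A *feature* of a parse in $G$ is either a rule used in it, or a pair $(A,B)$ such that a node labelled $B$ lies strictly below a node labelled $A$. A set $W$ of words *exhibits* a feature if some parse of some word of $W$ has it. There are at most $|G|+|G|^2$ features. Using shortest paths and shortest yields, one sees that each feature of any parse is exhibited by a word of length at most $2|G|\tau(G)$.

If $W$ exhibits $(A,B)$, there is a context $q_{AB}$ with $A\Rightarrow^+q_{AB}[B]$ whose sides are non-overlapping factors of one word of $W$.

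### 6.1 Building a Grammar from an Oracle

We use small sets of words as nonterminals, as in [Yos11]. Wrong rules are located by tracing a wrong word through its parse, as in [Ang87]. The wrong words will be supplied by test sets.

For a finite set $W$ of words, let $Cat(W)$ be the set of nonempty concatenations of at most $b$ factors of words of $W$. Let $\kappa$ be the largest length in $Cat(W)$, or $0$ if this set is empty.

The nonterminals of the grammar $\Gamma_W$ are the nonempty subsets of $Cat(W)$ with at most $t$ elements, all of one type. Its rules have the forms
$$X\to x\quad(x\in Cat(W)),\qquad X\to aY\quad(a\in\Sigma),\qquad X\to YZ,$$
the last in the two-sided setting only. The *body* of such a rule is the set of words $\{x\}$, $aY$ or $YZ$, respectively. We include exactly those rules whose body has the type of $X$. So $\Gamma_W$ is typed, and its size is polynomial in $\|W\|$. Put
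$$R(W)=4^t|\Gamma_W|\kappa.$$

A rule with left-hand side $X$ and body $Q$ is *correct* if $Con(X)\subseteq Con(Q)$.

**Lemma 18** *Suppose $w$ has a parse $D$ in $G$ all of whose features are exhibited by $W$. Then $w$ can be derived in $\Gamma_W$, using only correct rules, from a nonterminal $X\subseteq L$.*

**Proof.** Define a grammar $G_D$ whose nonterminals are the nodes of $D$. At each node it has the rule used there, with labels replaced by the corresponding nodes. For every node $u$ strictly below a node $v$, it also has the rule $v\to q_{AB}[u]$, where $A$ and $B$ are the labels of $v$ and $u$.

The grammar $G_D$ is saturated. It is typed, because $L(G_D,v)\subseteq L(G,A)$ when $v$ has label $A$. Each of its rules contributes at most two factors of words of $W$. Hence $Low(G_D,v)\subseteq Cat(W)$. This set is nonempty, since $v$ is a leaf or has a rule leading directly to a leaf. By Lemmas 9 and 13 there is a nonterminal $X_v\subseteq Low(G_D,v)$ of $\Gamma_W$ with
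$$Con(X_v)=Con(L(G_D,v)).$$

Relabel each node $v$ of $D$ by $X_v$. The body of the rule now used at $v$ is a subset of $L(G_D,v)$. So this rule belongs to $\Gamma_W$ and is correct. At the root, $X_v\subseteq L$. ∎

For a subgrammar $\Gamma$ of $\Gamma_W$, let $\Gamma^{\le r}$ be the grammar for $L(\Gamma)^{\le r}$ obtained by splitting each nonterminal according to the length of its yield. It is typed, has size polynomial in $|\Gamma|+r$, and has thickness at most $r$.

The following procedure has oracle access to a set $O$ of words. All choices in it are made in a fixed order.

$Build(W,r,O)$:

1. Let $\Gamma$ be $\Gamma_W$, with the nonterminals $X\subseteq O$ as start symbols.
2. While there is a word $w\in Test(\Gamma^{\le r})-O$, find a parse of $w$ in $\Gamma$, and delete one rule by the descent below.
3. Return $\Gamma$.

The descent maintains a node, with label $X$ and yield $x$, and a context $c$, such that
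$$c[X]\subseteq O\quad\text{and}\quad c[x]\notin O.$$
It begins at the root with $c=\square$, and proceeds according to the rule at the current node.

- *The rule is $X\to x$.* Delete it.
- *The rule is $X\to aY$.* If $c[aY]\subseteq O$, move to the child with context $c[a\square]$. Otherwise delete the rule.
- *The rule is $X\to YZ$.* Let the children have yields $y$ and $z$. Assume $|y|\ge|z|$; the other case is the mirror image. If $c[Yz]\subseteq O$, move to the first child with context $c[\square z]$. Otherwise take $y'\in Y$ with $c[y'z]\notin O$. If $c[y'Z]\subseteq O$, move to the second child with context $c[y'\square]$. Otherwise delete the rule.

Each move preserves the invariant, so the descent ends with a deletion.

**Lemma 19** *$Build(W,r,O)$ runs in time polynomial in $\|W\|+r$, relative to $O$. Its output $\Gamma$ has the following properties.*

*(a) $W\cap O\subseteq L(\Gamma)$.*

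*(b) If $O\subseteq L$, then $L(\Gamma)^{\le r}\subseteq L$. If also $r\ge R(W)$, then $L(\Gamma)\subseteq L$.*

*(c) Suppose that $O=L$, or that $r\ge16\kappa^2$ and $O^{\le2r}=L^{\le2r}$. Then $L(\Gamma)$ contains every word having a parse in $G$ whose features are all exhibited by $W$.*

**Proof.** Each round deletes a rule, and takes polynomial time by Theorem 14.

By the invariant, a rule $X\to x$ with $x\in X$ is never deleted. Taking $X=\{w\}$ gives (a). It also follows that $\tau(\Gamma)\le\kappa$.

(b) At the end, $Test(\Gamma^{\le r})\subseteq O\subseteq L$. Theorem 14 gives $L(\Gamma)^{\le r}\subseteq L$. If $r\ge R(W)$, then $Test(\Gamma)\subseteq L(\Gamma)^{\le r}$, and a second application of Theorem 14 gives $L(\Gamma)\subseteq L$.

(c) We first bound the length of the queries. During a descent, the word $c[x]$ changes only on a move to the shorter child. Such a move at least halves $|x|$, and lengthens $c[x]$ by at most $\kappa$. Each query made at a node is at most $2\kappa$ longer than $c[x]$. So all queries have length at most $r+\kappa(\log_2r+2)$, which is at most $2r$ when $r\ge16\kappa^2$.

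Under either hypothesis, then, $O$ answers every query as $L$ would. When a rule with left-hand side $X$ and body $Q$ is deleted, the answers show that $c[X]\subseteq L$ and $c[Q]\not\subseteq L$. So no correct rule is deleted. All nonterminals $X\subseteq L$ are start symbols, and Lemma 18 applies. ∎

### 6.2 Extending an Oracle to Longer Words

Let $Ext_W(O)$ consist of $O$ together with every word which has a ladder such that

- all its variants belong to $O$, and
- the sides of each $q_i$ are factors of words of $W$.

Let $Ext_W^{2b}$ be the $2b$-fold iterate of this operation.

**Lemma 20**

*(a) Membership of $w$ in $Ext_W^{2b}(O)$ is decidable in time polynomial in $|w|+\|W\|$, relative to $O$.*

*(b) If $O\subseteq L$, then $Ext_W^{2b}(O)\subseteq L$.*

*(c) Suppose $W$ exhibits all features of all parses in $G$, and its words have length at most $m$, where $m\ge1$. If $r\ge bm$ and $L^{\le r}\subseteq O$, then $L^{\le4r}\subseteq Ext_W^{2b}(O)$.*

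**Proof.** (a) There are polynomially many factorizations $w=cp_1\cdots p_t[z]$, and polynomially many choices of the $q_i$. Each variant has length at most $|w|+2t\|W\|$. The recursion has constant depth.

(b) This follows from Lemma 11.

(c) Since $(1+1/b)^{2b}\ge4$, it suffices to prove the following for real $r\ge bm$: if $L^{\le r}\subseteq O$, then $Ext_W(O)$ contains every $w\in L$ with $r<|w|\le(1+1/b)r$.

Descend a parse of $w$ in $G$, always to a child with longest yield. At each step the yield keeps at least half its length, and at the end its length is $1$. For $0\le i\le t$, let $v_i$ be the first node whose yield $z_i$ has length at most $|w|/4^i$. This node exists because $|w|>4^t$. Also $|z_i|>|w|/(2\cdot4^i)$. So the context $p_i$ produced between $v_{i-1}$ and $v_i$ satisfies
$$|p_i|=|z_{i-1}|-|z_i|>|w|/4^i\ge2|w|/b.$$

Let $q_i=q_{AB}$, where $A$ and $B$ are the labels of $v_{i-1}$ and $v_i$. Then $|q_i|\le m<|w|/b$. With $c=\square$ and $z=z_t$ we obtain a ladder for $w$. Each variant is generated by $G$, and has length less than $(1-1/b)|w|<r$. So all variants belong to $O$. ∎

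### 6.3 The Learner

The learner first treats words absent from $S$ as absent from $L$. This simulates a membership oracle correctly, provided that the queries do not depend on the additional words in $S$; the idea is that of [GM96]. We use it only to learn the short words of $L$.

The learner then uses all short words of $S$ to build its grammars. Its queries now depend on $S$, and may be much longer than any word of $S$. They are answered by extending the previous grammar. This alternation of learning and self-reduction follows an idea of [IW01].

$H(S)$: For each $m$ from $1$ to the largest length of a word of $S$, compute a grammar $H_m$ in two phases.

*Phase 1.* Let $r\leftarrow16b^2m^2$, $V\leftarrow\emptyset$ and $\Gamma\leftarrow Build(V,r,S)$. While $S^{\le r}\not\subseteq L(\Gamma)$:

1. add the least word of $S^{\le r}-L(\Gamma)$ to $V$;
2. let $\Gamma\leftarrow Build(V,r,S)$.

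*Phase 2.* Let $W\leftarrow S^{\le m}$. Repeat the following, at least once, until $r\ge R(W)$:

1. let $O$ be the oracle $Ext_W^{2b}(L(\Gamma)^{\le r})$, for the present $\Gamma$ and $r$;
2. let $r\leftarrow2r$;
3. let $\Gamma\leftarrow Build(W,r,O)$.

Let $H_m$ be the final $\Gamma$. Output a grammar for $S\cup\bigcup_mL(H_m)$.

**Proof of Theorem 17.** *Running time.* By Lemma 19(a), each round of Phase 1 adds a new word of $S$ to $V$. In Phase 2, $r$ stays polynomial in $\|S\|$, and every grammar built is a subgrammar of $\Gamma_W$. A query to $O$ is answered using Lemma 20(a), by parsing with the preceding grammar alone. So the total time is polynomial in $\|S\|$.

*Part (a).* Let $S\subseteq L$, and consider any $m$. By Lemma 19(b), $L(\Gamma)^{\le r}\subseteq L$ after Phase 1. By Lemmas 20(b) and 19(b), each round of Phase 2 has $O\subseteq L$ and preserves this inclusion. In the last round $r\ge R(W)$, so $L(H_m)\subseteq L$.

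*Part (b).* We may assume $L\ne\emptyset$. For each feature of a parse in $G$, choose a word of length at most $2|G|\tau(G)$ which exhibits it. Let $C_0$ be the set of these words, and let $m$ be their largest length.

Consider the *ideal run* of Phase 1 for this $m$, in which $L$ takes the place of $S$. By Lemma 19(c), each word added to $V$ exhibits a feature not exhibited before. So there are at most $|G|+|G|^2$ rounds. All added words have length at most $16b^2m^2$. Hence each call of $Build$ takes time polynomial in $|G|+\tau(G)$.

Let $C_1$ consist of the words added to $V$ and the queries answered positively in these calls. Put $C=C_0\cup C_1$. Then $C\subseteq L$, and $\|C\|$ is polynomial in $|G|+\tau(G)$.

Suppose $C\subseteq S\subseteq L$. The learner tries our value of $m$. By induction on the steps, its Phase 1 for this $m$ coincides with the ideal run:

- A query answered positively in the ideal run is in $S$, and one answered negatively is not.
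- If $L^{\le r}-L(\Gamma)$ is nonempty, its least word is in $S$. So it is also the least word of $S^{\le r}-L(\Gamma)$.
- If $L^{\le r}-L(\Gamma)$ is empty, so is $S^{\le r}-L(\Gamma)$.

Thus Phase 1 ends with $L(\Gamma)^{\le r}=L^{\le r}$.

In Phase 2, $W\supseteq C_0$ exhibits all features, and $\kappa\le bm$. Throughout, $r\ge16\kappa^2$ and $r\ge bm$. Suppose a round begins with $L(\Gamma)^{\le r}=L^{\le r}$. By Lemma 20, $O$ agrees with $L$ up to length $4r$, which is twice the new value of $r$. Lemma 19(c) therefore gives $L\subseteq L(\Gamma)$ for the new grammar. Together with Lemma 19(b), this restores the equality for the new $r$.

Hence $L\subseteq L(H_m)$. By part (a), $L(H(S))=L$. ∎

**Corollary 21** *$\mathcal C$ is $\mathbf U^n\mathbf{TxtEx}$-identified by a learner with polynomial update time, whose conjectures always contain the data and are always contained in the target.*

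**Proof.** Start with $H(\emptyset)$. Keep the current grammar until a word outside its language appears, and then change to $H(S)$, where $S$ is the set of words seen. Every conjecture is a subset of the target, so an incorrect one is eventually abandoned. A conjecture computed after the characteristic sample has appeared is correct, and is kept. ∎

## 7 The Complexity of Discerning

The grammar $H(S)$ does not assign words to components. We now show that no polynomial-time learner can do so, unless P = NP.

**Definition 22** $\mathcal C$ is *efficiently $n$-discernible* if there is a polynomial-time algorithm with the following property. Every $L\in\mathcal C^n$ has a finite subset $C$ such that, on each finite $S$ with $C\subseteq S\subseteq L$, the algorithm outputs grammars for at most $n$ members of $\mathcal C$ whose union is $L$.

No bound is placed on $C$, which only strengthens the negative result.

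We use the problem of partitioning a graph into two star forests. Its hardness is known [HMS96, GO09]. We include a proof of the form needed here.

**Lemma 23** *Given a bipartite graph with no 4-cycle, it is NP-hard to decide whether its edges can be 2-coloured with no monochromatic path of three edges.*

**Proof.** A colouring is of the required kind iff the edges can be oriented so that

$(*)$ an edge entering a vertex is the only edge of its colour at that vertex.

Indeed, the monochromatic components of such a colouring are stars, which we orient away from their centres. Conversely, the middle edge of a monochromatic path of three edges would violate $(*)$. Under $(*)$, at most one edge enters a vertex of degree at least three.

We reduce from not-all-equal satisfiability with three literals per clause, which is NP-complete [Sch78]. A *link* is a path of two edges with a new middle vertex.

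For each literal, take a 6-cycle with a pendant edge at every vertex, and distinguish one vertex of the cycle. Under $(*)$ the cycle must be directed, and all other edges at it point away from it. So all edges leaving the distinguished vertex have one colour, the *value* of the literal. Either value can be realized, by alternating the colours around the cycle. Link the distinguished vertices of complementary literals. Both edges of this link enter its middle vertex, so it requires exactly that the two values differ.

For a clause $(\ell_1,\ell_2,\ell_3)$, take a cycle $y_0\ldots y_5$ with edges $e_i=y_iy_{i+1}$, indices modulo $6$. Attach pendant edges at $y_2$ and $y_4$. Link $y_1,y_3,y_5$ to the distinguished vertices of $\ell_1,\neg\ell_2,\ell_3$, respectively. For $1\le i\le5$, let $f_i$ be the third edge at $y_i$. By $(*)$ at the middle vertices, $f_1,f_3,f_5$ have the values of $\neg\ell_1,\ell_2,\neg\ell_3$.

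The vertex $y_0$ is entered by at most two edges of the cycle, and each other $y_i$ by at most one. So at most one vertex is entered by none. Only at such a vertex can the two cycle edges have equal colours. By parity, the colours alternate around the whole cycle.

For $1\le i\le5$, call $y_i$ *left* if $f_i$ has the colour of $e_{i-1}$, and *right* if it has the colour of $e_i$. The cycle edge so named must leave $y_i$. Hence all left vertices precede all right vertices. Conversely, every such pattern is realized by orienting $f_i$ and the named edge away from $y_i$, and the one remaining cycle edge arbitrarily.

The edges $e_0,e_2,e_4$ have a common colour, which is arbitrary. So the possible colourings of $(f_1,f_3,f_5)$ are exactly those other than $010$ and $101$. This says that $\ell_1,\ell_2,\ell_3$ are not all equal.

The graph is bipartite, with all ends of links on one side. Links join different 6-cycles, and no two links have the same pair of ends. So there is no 4-cycle. ∎

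**Theorem 24** *Assume* P $\ne$ NP, *and let $k,l\ge0$.*

*(a) Neither $SUB_{k,l}$ nor $REV_k$ is efficiently $2$-discernible, even for $\Sigma=\{0,1\}$.*

*(b) If $n\ge3$ and $\Sigma$ has at least $n^2$ letters, then $SUB_{k,l}$ is not efficiently $n$-discernible.*

**Proof.** (a) Let $E\subseteq I\times J$ be the edge set of a bipartite graph with no 4-cycle. Give the vertices distinct codes $x_i\in0^k\{00,10\}^+0^l$, all of one length. For $i\in I$ and $j\in J$ put
$$u_i=x_i\,0110\,x_i\,0110\,x_i,\qquad v_j=x_j\,01110\,x_j\,01110\,x_j.$$
For $F\subseteq E$, let $K_F=\{u_iv_j\mid ij\in F\}$. We claim that $K_F\in\mathcal C$ iff $F$ contains no path of three edges.

Suppose $K_F\in\mathcal C$ and $F$ contains a path $ij',ij,i'j$. Since $v_j\approx v_{j'}$, applying (1) with the contexts $u_i\square$ and $u_{i'}\square$ gives $i'j'\in E$. This is a 4-cycle, a contradiction.

Conversely, suppose $F$ contains no such path. Let $x\ne y$, and let
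$$c[x]=u_iv_j,\qquad c[y]=u_{i'}v_{j'},\qquad d[x]=u_{i''}v_{j''}$$
belong to $K_F$. If $i\ne i'$, the first two words differ within both the first and the third copy of $x_i$. So $x$ contains $0110\,x_i\,0110$. The factor $0110$ occurs in words of $K_E$ only at the two displayed positions. Therefore $i''=i$, and $x$ occupies the same position in $d[x]$ as in $c[x]$. Similarly, $j\ne j'$ forces $j''=j$ and the same position for $x$.

At least one of these two cases holds. If $d[x]\ne c[x]$, then exactly one holds, and the three edges form a path, which is excluded. So $d[x]=c[x]$, whence $d=c$ and $d[y]\in K_F$. Thus (1) holds without restriction, and the claim follows.

Now suppose an algorithm as in Definition 22 exists, and run it on $S=K_E$. If $E$ has a colouring as in Lemma 23, then $K_E\in\mathcal C^2$. The input is the whole language, so it contains the required set $C$. The output therefore consists of at most two grammars, whose edge sets cover $E$ and contain no path of three edges.

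These edge sets can be computed by parsing the words of $K_E$, and checked in polynomial time. Any output which passes the check yields a colouring. So the problem of Lemma 23 is in P.

(b) Take distinct letters $s_{ij}\notin\{0,1\}$ for $1\le i\le n-2$ and $0\le j\le n$. Let $\pi_0=\lambda$. Define
$$P_i=\{\pi_{i-1}0^ks_{ij}0^l\mid0\le j\le n\},$$
and let $\pi_i$ be the concatenation of the words of $P_i$. With $\pi=\pi_{n-2}$, consider the finite language
$$L=P_1\cup\cdots\cup P_{n-2}\cup\pi K_E.$$

Each $P_i$ is in $SUB_{k,l}$. Indeed, in the premise of (1) with $x\ne y$, the word $x$ contains a letter $s_{ij}$, and this forces $d=c$. As $\pi$ contains no $1$, the claim in (a) also holds for the languages $\pi K_F$. So $L\in\mathcal C^n$ whenever $E$ has a colouring as in Lemma 23.

Conversely, consider any decomposition of $L$ into at most $n$ members of $SUB_{k,l}$. For each $i$, some component $K_i$ contains two words of $P_i$, and these have the same type. Suppose $K_i$ also contained a word beginning with $\pi_i$. By (1), we could replace one of the two words by the other inside this prefix. The result would have length at least $|\pi_i|$ and would not begin with $\pi_i$. But $L$ has no such word.

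Hence $K_i$ is disjoint from $\pi K_E$ and from every $P_{i'}$ with $i'>i$. So $K_1,\ldots,K_{n-2}$ are distinct, and at most two components meet $\pi K_E$. As in (a), their edge sets contain no path of three edges. Running the algorithm on $S=L$ and checking these edge sets again decides the problem of Lemma 23. ∎

For reversible languages the assumption in Theorem 24(a) is also necessary.

**Proposition 25** *If* P = NP, *then $REV_k$ is efficiently $n$-discernible for every $n$.*

**Proof.** For every finite set $S'$ there is a least $k$-reversible language containing $S'$, and an automaton for it can be computed in polynomial time [Ang82].

Given $S$, search for sets $S_1,\ldots,S_n$ with union $S$ such that $Test(G_i)\subseteq L(H(S))$ for all $i$. Here $G_i$ is a typed grammar for the least $k$-reversible language containing $S_i$. This is an NP search problem. Output the grammars $G_i$ found.

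Let $L=K_1\cup\cdots\cup K_n$ with $K_i\in REV_k$, and let $S\subseteq L$ contain a characteristic sample of $L$ for $H$. Then $S_i=S\cap K_i$ is a solution. For any solution, $\bigcup_iL(G_i)\subseteq L$ by Theorem 14. This union is a member of $\mathcal U_n$ containing $S$, so it contains $L(H(S))=L$ by Theorem 17(a). ∎

## References

[Alo86] N. Alon. Covering graphs by the minimum number of equivalence relations. *Combinatorica*, 6:201–206, 1986.

[Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[Ang82] D. Angluin. Inference of reversible languages. *Journal of the ACM*, 29:741–765, 1982.

[Ang87] D. Angluin. Learning $k$-bounded context-free grammars. Technical Report RR-557, Yale University, 1987.

[ASO94] H. Arimura, T. Shinohara, and S. Otsuki. Finding minimal generalizations for unions of pattern languages and its application to inductive inference from positive data. In *STACS 94*, LNCS 775, pages 649–660, 1994.

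[CE07] A. Clark and R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. *Journal of Machine Learning Research*, 8:1725–1745, 2007.

[CV70] R. B. Crittenden and C. L. Vanden Eynden. Any $n$ arithmetic progressions covering the first $2^n$ integers cover all integers. *Proceedings of the AMS*, 24:475–481, 1970.

[GM96] S. Goldman and H. D. Mathias. Teaching a smarter learner. *Journal of Computer and System Sciences*, 52:255–267, 1996.

[GO09] D. Gonçalves and P. Ochem. On star and caterpillar arboricity. *Discrete Mathematics*, 309:3694–3702, 2009.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[Hig97] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.

[HMS96] S. L. Hakimi, J. Mitchem, and E. Schmeichel. Star arboricity of graphs. *Discrete Mathematics*, 149:93–98, 1996.

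[IW01] R. Impagliazzo and A. Wigderson. Randomness vs time: derandomization under a uniform assumption. *Journal of Computer and System Sciences*, 63:672–688, 2001.

[JNT07] S. Jain, Y. K. Ng, and T. S. Tay. Learning languages in a union. *Journal of Computer and System Sciences*, 73:89–108, 2007.

[KPR95] J. Karhumäki, W. Plandowski, and W. Rytter. Polynomial size test sets for context-free languages. *Journal of Computer and System Sciences*, 50:11–19, 1995.

[Kur] T. Kuriyama. Distributional learning of context-free languages under fixed finite-semigroup typing. arXiv:1409.6247, revised version.

[LHV19] A. Linard, C. de la Higuera, and F. Vaandrager. Learning unions of $k$-testable languages. In *LATA 2019*. arXiv:1812.08269.

[MSW91] T. Motoki, T. Shinohara, and K. Wright. The correct definition of finite elasticity: corrigendum to identification of unions. In *COLT 1991*, page 375.

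[SA00] T. Shinohara and H. Arimura. Inductive inference of unbounded unions of pattern languages from positive data. *Theoretical Computer Science*, 241:191–209, 2000.

[Sam26] B. Sambale. On the complement of a union of cosets. arXiv:2609.09052, 2026.

[Sch78] T. J. Schaefer. The complexity of satisfiability problems. In *STOC 1978*, pages 216–226.

[Wri89] K. Wright. Identification of unions of languages drawn from an identifiable class. In *COLT 1989*, pages 328–333.

[Yos08] R. Yoshinaka. Identification in the limit of $k,l$-substitutable context-free languages. In *ICGI 2008*, LNCS 5278, pages 266–279.

[Yos11] R. Yoshinaka. Towards dual approaches for learning context-free grammars based on syntactic concept lattices. In *DLT 2011*, LNCS 6795, pages 429–440.
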